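# Making SMOTE exact by sequential filtering: existence for unimodal classes and optimal sample cost for log-concave and smooth classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The patterns generated by the synthetic minority oversampling technique (SMOTE) generally do not follow the minority class density. This paper asks whether the discrepancy can be removed completely by selecting among them, when the density is unknown and a random, unbounded number of real samples may be read. In every dimension, one selection rule returns a SMOTE pattern with exactly the true density for every density with convex upper level sets. For mixtures of two log-concave densities, every exact generator must copy a real sample. We also determine the cost of exactness. For log-concave densities on $\mathbb R^d$, the number of real samples read can have finite moments of every order below $2/(d+4)$. For every generator that is exact on this class and does not always copy, the moment of order $2/(d+4)$ is infinite at every nondegenerate Gaussian. For a Hölder ball of smoothness $\beta$ on a cube, with densities bounded below, the threshold is $\beta/(2\beta+d)$. The expected cost is therefore infinite in both cases.

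**Keywords** SMOTE · Class imbalance · Distribution density · Exact sampling · Log-concave density

## 1 Introduction

In an imbalanced classification problem, the class of interest has few samples. Oversampling enlarges this class before a classifier is trained. Random oversampling repeats real samples, so each added pattern has the correct distribution but none is new. SMOTE (Chawla et al., 2002) interpolates between a sample and one of its nearest neighbors, so each added pattern is new but its distribution is distorted.

Elreedy et al. (2024) derived the density of a SMOTE pattern. They attributed several weaknesses of the method to the difference between this density and the true one, and proposed their formula as a guide to improving SMOTE. This raises a basic question: can a synthetic pattern be new and also have exactly the true density?

We study this question for procedures that read real samples one at a time and decide when to stop. As in Elreedy et al. (2024), the distribution of a pattern includes the randomness of the real samples. The main contributions are the following.

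- **SMOTE can be made exact for all unimodal classes.** Here unimodal means that the upper level sets of the density are convex. No smoothness, boundedness, moment condition or knowledge of the support is needed. The accepted pattern lies in the middle third of the segment between its parents.
- **Two unrestricted modes make this impossible.** A generator of any design that is exact for all mixtures of two log-concave densities only returns copies.
- **The cost has a sharp threshold.** For log-concave densities, and for Hölder balls of densities bounded below on a cube, we determine which moments of the sample size can be finite. The Hölder classes contain multimodal densities. The lower bound covers every exact generator that does not always copy, however close its output is to a real sample.

These results concern what the data permit. The constructions are not claimed to be computationally efficient.

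Section 2 discusses earlier work. Section 3 states and proves the results, Sect. 4 gives examples and consequences, and Sect. 5 concludes.

## 2 Related work

Elreedy and Atiya (2019) approximate the mean and covariance of SMOTE patterns, and Elreedy et al. (2024) obtain their density. Sakho et al. (2026) prove convergence to the true law as the sample grows. They also show that default SMOTE asymptotically copies the data and that its density vanishes at the boundary of a ball-shaped support. Kamalov et al. (2026) give further convergence results. Ahmad et al. (2025) and Xia and Klusowski (2026) bound the effect of the distortion on classification risk. These works describe or bound the distortion, whereas we remove it. Discarding some SMOTE patterns is an established heuristic (Batista et al., 2004; Upman & Gowda, 2026), without a guarantee of exactness.

Exact generation is related to unbiased estimation. Rosenblatt (1956) showed that no nonnegative estimator based on a fixed sample is unbiased for all continuous densities. For sufficiently rich classes, the fact that an exact generator with a fixed sample size must copy follows from the uniqueness of symmetric unbiased estimators (Halmos, 1946). Randomizing the sample size can remove bias (Rychlik, 1995; Rhee & Glynn, 2015), but the estimates may be negative and then cannot serve as probabilities. Jacob and Thiery (2015) study this obstruction.

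Several of our tools adapt known ideas. The construction for unimodal classes follows the successive approximation idea of the Bernoulli factory (Keane & O'Brien, 1994). The construction with optimal cost uses a random level, as in the debiasing methods above. The lower bound combines standard bump perturbations with a correlation argument similar to tracing attacks (Dwork et al., 2015).

We also need confidence bands under shape constraints. Hengartner and Stark (1995) and Walther et al. (2022) build univariate bands by combining the constraint with a distribution-free confidence set. We use the same principle and prove the multivariate statements required here. Our cost exponent $2/(d+4)$ equals the minimax exponent for estimating a log-concave density in total variation (Kur et al., 2019).

## 3 Exact SMOTE analysis

### 3.1 SMOTE algorithm

Fix a dimension $d\ge1$, a batch size $N\ge2$ and a number of neighbors $1\le K\le N-1$.

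**Algorithm 1** One SMOTE pattern from a batch of $N$ real samples.

1. Draw a seed $x$ uniformly from the batch.
2. Draw $y$ uniformly from the $K$ other batch members closest to $x$.
3. Draw $w$ uniformly from $[0,1]$ and return $z=(1-w)x+wy$.

### 3.2 Notation

The real samples $X_1,X_2,\dots$ are independent with an unknown Borel density $f$. We write $g[E]=\int_E g$, $B(x,r)$ for a Euclidean ball, and $P_n$ for the empirical measure of $n$ samples. A "fresh" sample is one that has not been used before.

A **generator** uses the samples and independent auxiliary randomness. It stops at a stopping time $T\ge1$ and returns a point $Z$ computed from $X_1,\dots,X_T$ and that randomness. It is **exact** on a class if, for every $f$ in the class, $T<\infty$ almost surely and $Z$ has density $f$. The output is a **copy** if $Z\in\{X_1,\dots,X_T\}$.

A **SMOTE filter** is a generator that runs Algorithm 1 on batches of its samples and returns one of the resulting patterns unchanged. Since $w$ has a continuous law, a filter almost surely does not return a copy.

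We consider three classes.

- $\mathcal U$ consists of the densities on $\mathbb R^d$ for which every set $\{f>t\}$ is convex. The value $+\infty$ is allowed on a null set.
- $\mathcal L\subset\mathcal U$ consists of the log-concave densities. For this class put $\beta=2$.
- $\mathcal H$ consists of the densities on $[0,1]^d$ with $f\ge1/F$ and $\beta$-Hölder norm at most $F$, where $\beta>0$ and $F>1$ are fixed.

For $\mathcal L$ and $\mathcal H$, put
$$\gamma=\frac{\beta}{2\beta+d}<\frac12 .$$

Let $\kappa=(N-1)/K$ and $\psi(t)=\kappa\,\mathbb P(\mathrm{Bin}(N-2,t)\le K-1)$, with $\psi(t)=\psi(1)$ for $t>1$. This function is nonincreasing, Lipschitz, at most $\kappa$, and positive on $[0,1)$. Also $\int_0^1\psi=1$.

A batch member is eligible in step 2 when at most $K-1$ others are closer to the seed. Hence $(x,y)$ has density $f(x)f(y)\psi(f[B(x,|y-x|)])$. Suppose that $w$ has law $\nu$. The substitution
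$$x=z-wu,\qquad y=z+(1-w)u$$
has Jacobian one, so the pattern has density $p=S(f,f)$, where
$$S(g,h)(z)=\iint g(x)\,g(y)\,\psi\big(h[B(x,|u|)]\big)\,du\,\nu(dw). \tag{1}$$
For nonnegative functions, $S$ increases with $g$ and decreases with $h$. For uniform $\nu$ and $K\le N-2$, Eq. (1) is Theorem 1 of Elreedy et al. (2024) in other coordinates. The factor $N-K$ printed there should be $N-K-1$, as in their Eq. (24).

We use two laws for $w$:
$$\nu_1=\mathrm{Unif}[1/3,2/3],\qquad \nu_2=\sum_{l\ge1}\frac{\mathrm{Unif}[0,2^{1-l}]}{l(l+1)} .$$
A filter realizes either law by choosing the interval and repeating Algorithm 1 on the same batch until $w$ falls in it. On $\{p>0\}$ we put $\theta=f/p$.

Positive constants $c,C$ may change between occurrences. Outside the proof of Theorem 4 they do not depend on $f$. We use the following published facts.

**(F1)** For a class of sets of finite VC dimension,
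$$\mathbb P\Big(\sup_E\big|\sqrt{P_n(E)}-\sqrt{f[E]}\big|>t\Big)\le Cn^Ce^{-nt^2/4}.$$
This follows from the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1).

**(F2)** A log-concave density $g$ with mean zero and identity covariance satisfies $g(x)\le e^{C-c|x|}$ everywhere and $g\ge c$ on $B(0,c)$. The constants depend only on $d$ (Lovász & Vempala, 2007; Kim & Samworth, 2016).

**(F3)** Let a convex body in $\mathbb R^{d+1}$ contain a ball of radius $r_0$, and let $r\le r_0$. The boundary points that belong to some ball of radius $r$ inside the body make up at least a fraction $(1-r/r_0)^d$ of its surface area (Schütt & Werner, 1990).

### 3.3 Theoretical analysis of exact generation

**Theorem 1** *There is a SMOTE filter, depending only on $d,N,K$, that is exact on $\mathcal U$. The accepted pattern has $w\in[1/3,2/3]$.*

**Theorem 2** *A generator that is exact on all mixtures of two log-concave densities almost surely returns a copy. A generator that is exact on $\mathcal L$ almost surely returns a point in the convex hull of $X_1,\dots,X_T$. Each conclusion holds for every density in the class concerned.*

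**Theorem 3** *Let $\mathcal F$ be $\mathcal L$ or $\mathcal H$. There is a SMOTE filter that is exact on $\mathcal F$ and satisfies*
$$\sup_{f\in\mathcal F}\mathbb P_f(T>n)\le Cn^{-\gamma}(\log n)^C\qquad(n\ge3).$$
*In particular, $\sup_{f\in\mathcal F}\mathbb E_fT^s<\infty$ for every $0<s<\gamma$.*

**Theorem 4** *Let $\mathcal F$ be $\mathcal L$ or $\mathcal H$. Suppose that a generator is exact on $\mathcal F$ and, for some member of $\mathcal F$, returns a non-copy with positive probability. Then*
$$\mathbb E_{f_0}T^\gamma=\infty .$$
*For $\mathcal L$, this holds at every nondegenerate Gaussian $f_0$. For $\mathcal H$, it holds at every $f_0$ with $\min f_0>1/F$ and Hölder norm less than $F$.*

The constructions rest on two properties of Eq. (1). The ratio $\theta$ has a known positive lower bound, and it can be estimated from below with guaranteed confidence. The following lemmas make this precise.

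**Lemma 1** *Let $f\in\mathcal U$ and $\nu=\nu_1$. Then $p\le Df$ with $D=2\cdot3^d\kappa$, and $p>0$ almost everywhere on $\{f>0\}$. There are nonnegative functions $L_n$, computed from $n$ samples, and numbers $\delta_n\to0$ independent of $f$, such that for $p$-almost every $z$,*
$$\mathbb P(L_n(z)>\theta(z))\le\delta_n,\qquad L_n(z)\to\theta(z)\ \text{in probability}.$$

In the next three lemmas, $f$ belongs to $\mathcal L$ or $\mathcal H$, and $\nu=\nu_2$.

**Lemma 2** *There is a constant $D$ with $p\le Df$. For every $l\ge1$,*
$$\int\big(f-l(l+1)p\big)_+\le C2^{-l\min(\beta,1)} .$$
*In particular, $p>0$ almost everywhere on $\{f>0\}$.*

**Lemma 3** *For $A\ge1$ and $0<\varepsilon<1/3$, at most $C_A\varepsilon^{-1/\gamma}\log^C(1/\varepsilon)$ samples suffice to compute functions $0\le f^-\le f^+$ with*
$$\int(f^+-f^-)\le\varepsilon,\qquad \mathbb P(f^-\le f\le f^+\ \text{a.e.})\ge1-\varepsilon^A .$$

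**Lemma 4** *For $A\ge1$ and $0<\varepsilon<1/3$, at most $C_A\varepsilon^{-1/\gamma}\log^C(1/\varepsilon)$ samples suffice to compute a function $L$ with $0\le L\le\Theta$ and*
$$\mathbb P(L(z)>\theta(z))\le\varepsilon^A\ \text{ for $p$-a.e. }z,\qquad \int p\,\mathbb E(\theta-L)_+\le\varepsilon .$$
*The number $\Theta\le C\log^2(1/\varepsilon)$ is deterministic and does not depend on $A$.*

#### Proof of Lemma 1

Unimodality gives $\min(f(x),f(y))\le f(z)$, and so $f(x)f(y)\le f(z)(f(x)+f(y))$. Since $w$ and $1-w$ are at least $1/3$, every $g\ge0$ satisfies
$$\kappa\iint\big(g(x)+g(y)\big)\,du\,\nu(dw)\le D\int g. \tag{2}$$
Thus $p\le Df$. If $z$ is interior to the convex set $\{f>0\}$, the integrand defining $p(z)$ is positive for small $u$. The boundary of that set is null, which proves the positivity claim.

*A lower bound for $f$.* Let $h_n=n^{-1/(4d)}$, and let $v_n$ be half the volume of a ball of radius $h_n$. Define
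$$\ell_n(z)=v_n^{-1}\Big(\min_E P_n(E)-n^{-1/3}\Big)_+ ,$$
where $E$ ranges over the open half-balls with center $z$ and radius $h_n$. Let $G_n$ be the event that $|P_n(E)-f[E]|\le n^{-1/3}$ for all half-balls. By (F1), $\mathbb P(G_n^c)\le\delta_n\to0$ uniformly in $f$.

The convex set $\{f>f(z)\}$ excludes $z$, so it misses one open half-ball centered at $z$. On $G_n$ we therefore have $f_n\le\ell_n\le f$ wherever $f$ is finite, with
$$f_n(z)=\Big(f(z)-v_n^{-1}\int_{B(z,h_n)}|f-f(z)|-2n^{-1/3}v_n^{-1}\Big)_+ .$$
By the Lebesgue differentiation theorem, $f_n\to f$ almost everywhere, and hence in $L^1$.

*An upper bound for $p$.* Let $M\ge1$ and $f_M=\min(f,M)$. Using $\min(f(x),f(y))\le f(z)$ again,
$$f(x)f(y)\le f_M(x)f_M(y)+f(z)\big[(f(x)-M)_++(f(y)-M)_+\big].$$
On $G_n$ we also have
$$f_M(x)f_M(y)\le\ell_n(x)\ell_n(y)+M\big[(f-\ell_n)(x)+(f-\ell_n)(y)\big].$$
Insert these inequalities into Eq. (1) and apply Eq. (2). On $G_n$ this gives $1/\theta(z)\le V_n(z)$, where
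$$V_n(z)=\inf_{M\in\mathbb N}\left\{\frac{S(\ell_n,\ell_n)(z)+DM(1-\int\ell_n)}{\ell_n(z)}+D\Big(1-\int\min(\ell_n,M)\Big)\right\},$$
and $V_n(z)=\infty$ if $\ell_n(z)=0$. Put $L_n=1/V_n$ where $0<V_n<\infty$, and $L_n=0$ elsewhere. Then $L_n\le\theta$ on $G_n$.

On the same event, $S(\ell_n,\ell_n)(z)\le S(f,f_n)(z)$, and the right side tends to $p(z)$ by dominated convergence. For each fixed $M$, it follows that $V_n(z)$ is bounded on $G_n$ by a deterministic sequence with limit $1/\theta(z)+D\int(f-M)_+$. Letting $M\to\infty$ proves convergence in probability. □

#### Proof of Theorem 1

The filter proceeds in independent stages. Stage $k$ builds a function $\alpha_k:\mathbb R^d\to[0,1]$ from finitely many fresh samples. It then draws a pattern $Z_k$ with density $p$ from a fresh batch and accepts it with probability $\alpha_k(Z_k)$. The first accepted pattern is returned.

Let $s_k$ be the probability that stages $1,\dots,k$ all reject, with $s_0=1$. Put
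$$A_k=\sum_{j\le k}s_{j-1}\,\mathbb E\alpha_j,\qquad r_k=\theta-A_k .$$
The output of the first $k$ stages has sub-density $pA_k$. Since $\int p\theta=1$, we have $s_k=\int pr_k$.

Suppose that stages $1,\dots,k$ have been defined. The number $A_k(z)$ is the mean of the observable variable
$$\sum_{j\le k}\alpha_j(z)\,\mathbf 1\{\text{all stages before }j\text{ reject}\}\in[0,k].$$
Stage $k+1$ simulates independent copies of the first $k$ stages on fresh samples. It averages this variable over the copies and adds $1/k$, obtaining $\hat A_k(z)$. We set $\hat A_0=0$.

Let $\eta_k=4^{-k-1}/D$. By Hoeffding's inequality, a number of copies depending only on $k$ and $D$ ensures, for each $z$ and $k\ge1$, that
$$A_k(z)\le\hat A_k(z)\le A_k(z)+2/k$$
with probability at least $1-\eta_k/2$. Choose $n>k$ with $\delta_n\le\eta_k/2$, compute $L_n$ from fresh samples, and set
$$\alpha_{k+1}=\min\big\{1,\tfrac12(L_n-\hat A_k)_+\big\}.$$

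We claim that $r_k\ge4^{-k}/D$ for $p$-almost every $z$. Lemma 1 gives the case $k=0$. If the claim holds for $k$, then $\alpha_{k+1}(z)\le r_k(z)/2$ with probability at least $1-\eta_k$. Hence
$$r_{k+1}=r_k-s_k\mathbb E\alpha_{k+1}\ge r_k/2-\eta_k\ge4^{-k-1}/D .$$

Thus $r_k$ decreases to some $r_\infty\ge0$, and $s_k$ decreases to $s_\infty=\int pr_\infty$. Moreover, $\alpha_{k+1}(z)\to\min(1,r_\infty(z)/2)$ in probability. Since $r_k-r_{k+1}\to0$, we obtain
$$s_\infty\min(1,r_\infty/2)=0\qquad p\text{-a.e.}$$
Together with $s_\infty=\int pr_\infty$, this forces $s_\infty=0$ and $r_\infty=0$. The filter stops almost surely, and its output has density $p\theta=f$. □

#### Proof of Theorem 2

Let $f$ be the standard Gaussian density. Suppose that the generator is exact at $f_E=f\mathbf 1_E/f[E]$. Then, for every $n$,
$$\mathbb P_f(T=n,\ X_1,\dots,X_n\in E,\ Z\notin E)=f[E]^n\,\mathbb P_{f_E}(T=n,\ Z\notin E)=0 .$$

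For the first claim, let $E$ range over the complements of slabs with rational coefficients. Each $f_E$ is a mixture of two log-concave densities. A point outside a finite set lies in a rational slab that misses the set. A countable union therefore shows that $\mathbb P_f(T=n,\ Z\text{ is not a copy})=0$.

For the second claim, let $E$ range over rational half-spaces. Each $f_E$ is log-concave, and these half-spaces separate a polytope from any point outside it.

In both cases the excluded event depends only on $X_1,\dots,X_n$ and the auxiliary randomness. Since the Gaussian density is positive everywhere, the event is null under every density. □

#### Proof of Lemma 2

For log-concave $f$, we have $f(x)^{1-w}f(y)^w\le f(z)$. Hölder's inequality gives
$$\int f(x)f(y)\,du\le f(z)\int f(x)^wf(y)^{1-w}\,du\le \frac{f(z)}{w^{dw}(1-w)^{d(1-w)}}\le2^df(z).$$
Thus $D=2^d\kappa$ works for $\mathcal L$. Applying the same bound to the indicator of the cube shows that $D=2^d\kappa F^3$ works for $\mathcal H$.

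Let $p_w$ be the pattern density for fixed $w$. Let $f_{w,y}$ be the density of $(1-w)X+wy$, where $X\sim f$. Since $B(x,|u|)\supset B(z,|y-z|)$,
$$p_w(z)\le\int f_{w,y}(z)\,\psi\big(f[B(z,|y-z|)]\big)f(y)\,dy .$$
The probability integral transform gives $\int\psi(f[B(z,|y-z|)])f(y)\,dy=1$. Subtract $f(z)$, take positive parts and integrate. With $X,Y$ independent of density $f$, the result is
$$\int(f-p_w)_+=\int(p_w-f)_+\le\kappa\,\mathbb E\left(1-(1-w)^d\frac{f((1-w)X+wY)}{f(X)}\right)_+. \tag{3}$$

For $\mathcal H$, the right side is at most $Cw^{\min(\beta,1)}$.

For $\mathcal L$, the ratio in Eq. (3) is at least $e^{-wI}$, where $I=\log(\|f\|_\infty/f(Y))\ge0$. The right side is then at most $\kappa w(d+\mathbb EI)$. The quantity $\mathbb EI$ is affine invariant and equals $\log\|f\|_\infty$ plus the entropy of $f$. It is at most $C$, by (F2) and because the Gaussian maximizes entropy for a given covariance.

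Finally, $l(l+1)p$ is at least the average of $p_w$ over $0<w<2^{1-l}$. Convexity of the positive part completes the proof. □

#### Proof of Lemma 3

For $\mathcal H$, partition the cube into cells of side $h$, a small constant multiple of $\varepsilon^{1/\beta}$. The cellwise $L^2$ projection of $f$ on polynomials of degree less than $\beta$ has uniform error at most $Ch^\beta\le\varepsilon/4$. Use a fixed orthonormal basis on the unit cube, rescaled to each cell without changing its supremum. Each of the $O(h^{-d})$ coefficients is then the mean of an observable variable whose size and variance are at most $Ch^{-d}$.

By Bernstein's inequality, $C_Ah^{-d}\varepsilon^{-2}\log(1/\varepsilon)$ samples give an estimate with $\|\hat f-f\|_\infty\le\varepsilon/2$ with probability at least $1-\varepsilon^A$. Take $f^\pm=(\hat f\pm\varepsilon/2)_+$ on the cube and zero outside it.

For $\mathcal L$, let $\mathcal E$ be the family of polytopes in $\mathbb R^d$ with at most $4^{d+1}$ vertices. It is affine invariant and has finite VC dimension. Put
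$$\Delta(f,g)=\sup_{E\in\mathcal E}\big|\sqrt{f[E]}-\sqrt{g[E]}\big| .$$

**Claim.** *For all sufficiently small $\rho$, depending only on $d$, every $g\in\mathcal L$ has functions $0\le g^-\le g^+$ with*
$$\int(g^+-g^-)\le C\rho^{2/(d+4)}\log^{d+1}(1/\rho) \tag{4}$$
*such that $g^-\le f\le g^+$ a.e. for all $f\in\mathcal L$ with $\Delta(f,g)^2\le\rho$.*

The claim implies the lemma as follows. Fix a countable $L^1$-dense subset of $\mathcal L$. Choose its first member $g$ with $|\sqrt{P_n(E)}-\sqrt{g[E]}|\le\sqrt\rho/2$ for all $E\in\mathcal E$ with rational vertices, and put $f^\pm=g^\pm$. If there is no such member, put $f^\pm=0$.

By (F1) with $t=\sqrt\rho/4$, such a member exists and satisfies $\Delta(f,g)^2\le\rho$, except with probability $Cn^Ce^{-n\rho/64}$. It remains to take $\rho=c\varepsilon^{(d+4)/2}\log^{-C}(1/\varepsilon)$ and $n=\lceil C_A\rho^{-1}\log(1/\varepsilon)\rceil$.

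To prove the claim, we may assume that $g$ has mean zero and identity covariance. Take upper semicontinuous versions of $f$ and $g$, and consider the closed convex sets
$$H_f=\{(x,t)\in\mathbb R^{d+1}:c_0e^t\le f(x)\}$$
and $H_g$. By (F2), the constants $c_0$ and $r_0\in(0,1)$ can be chosen so that
$$B(0,2r_0)\subset H_g\subset\{(x,t):t\le C-c|x|\}.$$
Note that $f(x)=c_0\int\mathbf 1_{H_f}(x,t)e^t\,dt$. Write $t(v)$ for the last coordinate of $v$.

*Step 1: a box test.* Let $W$ be a centered box of any orientation, with one half-side $\sigma$ and $d$ half-sides $s$, where $0<\sigma\le s\le1$. There is a constant $C_1$ such that
$$v+W\subset H_g\ \text{ and }\ \sigma^2s^de^{t(v)}\ge C_1\rho\quad\Longrightarrow\quad v\in H_f. \tag{5}$$
The same holds with $f$ and $g$ exchanged.

Indeed, if $v\notin H_f$, some closed half-space with $v$ on its boundary misses $H_f$. Its intersection with $v+W$ has half the volume of $W$ and lies in $H_g\setminus H_f$. Let $E\in\mathcal E$ be the projection of this intersection on $\mathbb R^d$, and put $m=s^de^{t(v)}$.

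The vertical fibers of $H_f$ and $H_g$ are lower half-lines or empty, and $E$ has diameter at most $Cs$. Hence
$$g[E]-f[E]\ge c\sigma m,\qquad f[E]\le Cm .$$
It follows that $\Delta(f,g)^2\ge c\sigma^2m$, which proves Eq. (5). In particular, $0\in H_f$ for small $\rho$.

*Step 2: locating the boundary of $H_f$.* Put $R=\frac12\log(1/\rho)$ and $Q=H_g\cap\{t\ge-R\}$. Then $B(0,2r_0)\subset Q\subset B(0,CR)$. For $v\in\partial Q$, let $r=r(v)$ be the largest radius, at most $r_0$, of a closed ball in $Q$ containing $v$. By (F3), the set $\{r<a\}$ has surface area at most $CaR^d$. Therefore
$$\int_{\partial Q}r^{-d/(d+4)}\le CR^d. \tag{6}$$

Let $\rho_v=\rho e^{-t(v)}\le\sqrt\rho$. For a large constant $C_2$, define
$$\sigma=\sigma(v)=C_2\min\big\{\rho_v^{1/(d+2)},\ \rho_v^{2/(d+4)}r^{-d/(d+4)}\big\},\qquad s=\max\{\sigma,\sqrt{\sigma r}\}.$$
Then $\sigma^2s^d\ge C_2^2\rho_v$. For small $\rho$ we also have $\sigma\le1/R\le1/2$.

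There is a box $W$ with half-sides $c_1\sigma,c_1s,\dots,c_1s$, where $c_1=r_0/(2\sqrt{d+1})$, such that
$$(1-\sigma)v+W\subset Q. \tag{7}$$
If $r\le\sigma$, this follows from $(1-\sigma)v+B(0,2r_0\sigma)\subset Q$. If $r>\sigma$, let $e$ be the outer normal at $v$ of the inscribed ball. For $h\perp e$ with $|h|\le r_0s$, that ball contains $v+h-(|h|^2/r)e$, and $|h|^2/r\le r_0\sigma$. Convex combinations with $B(0,2r_0)$ give
$$(1-\sigma)(v+h)+B(0,r_0\sigma)\subset Q .$$
This proves Eq. (7), with the short side of $W$ along $e$.

All the points used next have last coordinate within a constant of $t(v)$, and this constant does not depend on $C_2$. For large $C_2$, Eq. (5) therefore applies to $W/8$ at each of them. First, Eq. (7) yields $(1-\sigma)v+W/2\subset H_f$. If also $(1+\sigma)v\in H_f$, convex combinations with weights $1/4$ and $3/4$ give
$$(1+\sigma/2)v+W/8\subset H_f .$$
The exchanged form of Eq. (5) then gives $(1+\sigma/2)v\in H_g$. This is impossible if $t(v)>-R$, because then $v\in\partial H_g$.

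Since $0\in H_f$, we conclude that $av\in H_f$ for $0\le a\le1-\sigma(v)$. If $t(v)>-R$, we also have $av\notin H_f$ for $a\ge1+\sigma(v)$.

*Step 3: the width.* Step 2 shows that $H_f\cap\{t\ge-1\}$ lies in $2H_g\cap\{t\ge-1\}$, and hence in $B(0,C)$. By convexity and $0\in H_f$, the part of $H_f$ with $t\le-R$ lies in
$$\Gamma=\{(x,t):t\le-R,\ |x|\le C|t|\}.$$
Thus $H^-\subset H_f\subset H^+$, where
$$H^-=\{av:v\in\partial Q,\ 0\le a\le1-\sigma(v)\},$$
$$H^+=\{av:v\in\partial Q,\ 0\le a\le1+\sigma(v)\}\cup\Gamma .$$
These sets depend only on $g$ and $\rho$. Put $g^\pm(x)=c_0\int\mathbf 1_{H^\pm}(x,t)e^t\,dt$. The map $(a,v)\mapsto av$ has Jacobian at most $a^d|v|$, and $\sigma(v)|v|\le C$. Hence
$$\int(g^+-g^-)\le CR\int_{\partial Q}\sigma(v)e^{t(v)}+CR^de^{-R}.$$
Since $t(v)\le C$, we have $\sigma(v)e^{t(v)}\le C\rho^{2/(d+4)}r^{-d/(d+4)}$. Now Eq. (6) and $e^{-R}=\sqrt\rho$ give Eq. (4). □

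#### Proof of Lemma 4

By Lemma 2, choose $1\le\Theta\le C\log^2(1/\varepsilon)$ with $\int(f-\Theta p)_+\le\varepsilon/2$ throughout the class. Apply Lemma 3 with $\varepsilon'=c\varepsilon/\Theta$. Put
$$p^+=S(f^+,f^-),\qquad L=\min(\Theta,f^-/p^+),$$
with $L=0$ where $p^+=0$.

When the band contains $f$, we have $p^+\ge p$, and so $L\le\theta$ almost everywhere on $\{p>0\}$. Fubini's theorem gives the first assertion.

On the same event, the cases $L=\Theta$ and $L<\Theta$ give
$$f-pL\le(f-\Theta p)_++(f-f^-)+\Theta(p^+-p)$$
almost everywhere. Integrating Eq. (1) in the variables $x,y$ shows that
$$\int(p^+-p)\le\kappa\big((1+\varepsilon')^2-1\big)+\mathrm{Lip}(\psi)\,\varepsilon'\le C\varepsilon' .$$
The band fails with probability at most $\varepsilon'$, and always $\int p(\theta-L)_+\le1$. A small $c$ therefore gives the second assertion. □

#### Proof of Theorem 3

We write $\theta$ as a sum of expectations of nonnegative statistics. Each statistic corrects the bias left by its predecessors.

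*Step 1: construction.* Since $1/\gamma>2$, we can fix $q\ge2$ and $\tau$ with $2+2/q<\tau<1/\gamma$. Let $\lambda\in(0,1/10)$ be sufficiently small in terms of $q,\tau,\gamma$. Put
$$\varepsilon_j=(3\lambda)^j,\qquad M=\lceil\lambda^{-\tau}\rceil,\qquad G=20/\lambda^2 .$$
For $j\ge1$, let $L_j\le\Theta_j$ be given by Lemma 4 at accuracy $\varepsilon_j$. Since $\Theta_j\le Cj^2$, we can choose $A$ so large that
$$\varepsilon_j^{A/q}\,\Theta_j\le\lambda^j/(2D)\qquad(j\ge1). \tag{8}$$

We define random functions $b_j$ and $a_j$ recursively, always using fresh samples. For $i<j$, let $\bar a_{ij}$ be the average of $M^{j-i}$ independent copies of $a_i$. Let $m_j=\lceil\Theta_j/\varepsilon_j\rceil$, and draw independent patterns $Z_1,\dots,Z_{m_j}$ with density $p$. Set
$$b_j=(1-2\lambda)\Big(L_j-\sum_{i<j}\bar a_{ij}\Big)_+ ,$$
$$a_j(z)=b_j(z)\,\mathbf 1\Big\{b_j(z)+\sum_{i=2}^{m_j}b_j(Z_i)\le Gm_j\varepsilon_j\Big\}.$$
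Thus $0\le a_j\le b_j\le\Theta_j$. Put $r_j=\theta-\sum_{i\le j}\mathbb Ea_i$, so that $r_0=\theta\ge1/D$.

*Step 2: the remainder stays positive.* We prove by induction that, for $p$-almost every $z$,
$$r_j\ge\lambda r_{j-1},\qquad \|b_j\|_q\le2r_{j-1}. \tag{9}$$
Here $\|\cdot\|_q$ is the $L^q$ norm over the randomness, with $z$ fixed.

Assume Eq. (9) at all indices below $j$. Write $r=r_{j-1}\ge\lambda^{j-1}/D$ and $\xi=\sum_{i<j}(\mathbb Ea_i-\bar a_{ij})$. The Marcinkiewicz–Zygmund inequality gives $\|\sum Y_l\|_q^2\le C_q\sum\|Y_l\|_q^2$ for independent centered variables. Hence
$$\|\xi\|_q^2\le16C_q\sum_{i<j}M^{-(j-i)}r_{i-1}^2\le16C_q\,r^2\sum_{l\ge1}\lambda^{(\tau-2)l}.$$
Since $q(\tau-2)/2>1$, a small $\lambda$ ensures that $\|\xi\|_q\le r/2$ and $\mathbb E|\xi|^q\le\lambda r^q/2$.

Now
$$b_j\le(1-2\lambda)(r+\xi)_++\Theta_j\mathbf 1\{L_j>\theta\},\qquad (r+\xi)_+\le r+\xi+|\xi|^q/r^{q-1}.$$
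By Eq. (8), the indicator term has $L^q$ norm at most $\lambda r/2$. It follows that $\mathbb Ea_j\le\mathbb Eb_j\le(1-\lambda)r$ and $\|b_j\|_q\le2r$. This proves Eq. (9).

*Step 3: the remainder vanishes.* Put $s_j=\int pr_j$. We show by induction that $s_j\le6\varepsilon_j$, starting from $s_0=\varepsilon_0=1$.

Dropping the positive part in the definition of $b_j$ gives $\mathbb Eb_j\ge(1-2\lambda)r_{j-1}-\mathbb E(\theta-L_j)_+$. Therefore
$$s_j\le2\lambda s_{j-1}+\varepsilon_j+\int p\,\mathbb E(b_j-a_j). \tag{10}$$
Let $V_j=m_j^{-1}\sum_{i=1}^{m_j}b_j(Z_i)$. By symmetry, the last term in Eq. (10) equals $\mathbb E[V_j;\,V_j>G\varepsilon_j]$, which is at most $\mathbb EV_j^2/(G\varepsilon_j)$.

Condition on $b_j$, and then use Minkowski's inequality, Eq. (9) and $s_{j-1}\le2\varepsilon_j/\lambda$. This gives
$$\mathbb EV_j^2\le\mathbb E\Big(\int pb_j\Big)^2+\frac{\Theta_j}{m_j}\,\mathbb E\int pb_j\le4s_{j-1}^2+2\varepsilon_js_{j-1}\le G\varepsilon_j^2 .$$
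Thus Eq. (10) yields $s_j\le4\varepsilon_j+\varepsilon_j+\varepsilon_j$. Since $r_j\ge0$, we conclude that
$$\sum_{j\ge1}\mathbb Ea_j=\theta\qquad p\text{-a.e.} \tag{11}$$

*Step 4: the filter.* Let $\bar\varepsilon=\sum_{j\ge1}\varepsilon_j$.

**Algorithm 2** Repeat the following round on fresh samples until a pattern is accepted.

1. Draw a level $j$ with probability $\varepsilon_j/\bar\varepsilon$.
2. Compute $b_j$ and draw $Z_1,\dots,Z_{m_j}$.
3. If $V_j\le G\varepsilon_j$, accept at most one pattern, choosing $Z_i$ with probability $b_j(Z_i)/(Gm_j\varepsilon_j)$. Otherwise accept none.

The probabilities in step 3 sum to at most one. By symmetry and Eq. (11), the output of a round has sub-density
$$\sum_j\frac{\varepsilon_j}{\bar\varepsilon}\,m_j\,p(z)\,\frac{\mathbb Ea_j(z)}{Gm_j\varepsilon_j}=\frac{f(z)}{G\bar\varepsilon}.$$
The number of rounds is therefore geometric with mean $G\bar\varepsilon$, and the accepted pattern has density $f$.

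*Step 5: the cost.* Let $n_j$ be the number of real samples used at level $j$, and put $\Lambda=(3\lambda)^{-1/\gamma}$. Lemma 4 and the bound on $m_j$ give
$$n_j\le C\Lambda^jj^C+\sum_{i<j}M^{j-i}n_i .$$
Since $\tau<1/\gamma$, a small $\lambda$ ensures that $\Lambda\ge3M$. Induction then gives $n_j\le2C\Lambda^jj^C$.

Whether a round is run is independent of the cost of that round. Subadditivity of $t\mapsto\min(t,n)$ therefore yields
$$n\,\mathbb P(T>n)\le\mathbb E\min(T,n)\le G\sum_j\Lambda^{-\gamma j}\min(n_j,n)\le Cn^{1-\gamma}(\log n)^C .$$
The last inequality follows by splitting the sum where $\Lambda^j$ first exceeds $n$. □

#### Proof of Theorem 4

An exact output must respond to every small bump in the density. We show that a short run can respond only by copying.

All probabilities below are under $f_0$. Suppose that $\mathbb ET^\gamma<\infty$. Every member of $\mathcal F$ is absolutely continuous with respect to $f_0$, so a non-copy has positive probability under $f_0$. Let $g\le f_0$ be the sub-density of $Z$ on that event. Choose a unit cube $Q$ with $g[Q]>0$, taking $Q=[0,1]^d$ for $\mathcal H$.

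*Step 1: perturbations.* Divide $Q$ into cells $Q_j=x_j+[0,h)^d$, where $h=2^{-k}$. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$ and $\int\varphi=0$. Put
$$\varphi_j(x)=\varphi\big((x-x_j)/h\big)/f_0(x),$$
with $\varphi$ scaled so that $|\varphi_j|\le1$ for all $j$ and $h$.

Let $\delta=ch^\beta\le1/2$. For small $c$, all the densities $f_0(1\pm\delta\varphi_j)$ belong to $\mathcal F$. For $\mathcal H$, this is because the perturbation has Hölder norm $O(c)$. For $\mathcal L$, the Hessian of $\log(1\pm\delta\varphi_j)$ is $O(c)$, while that of $\log f_0$ is a fixed negative definite matrix.

For $z\in Q_j$, put $e(z)=\operatorname{sign}\varphi_j(z)$ and $\chi(z)=|\varphi_j(z)|$. If $Z\in Q_j$, put $\xi_i=e(Z)\varphi_j(X_i)$. Set these quantities to zero when the point is outside $Q$.

Let $E=\{z\in Q_j:e(z)=e\}$ for $e=\pm1$. Exactness at $f_0(1-e\delta\varphi_j)$ and a change of measure give, for every $n$,
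$$\mathbb E\Big[\prod_{i\le T}(1-\delta\xi_i);\ T\le n,\ Z\in E\Big]\le\int_Ef_0\,(1-\delta\chi).$$
The same inequality holds for $E=\{z:e(z)=0\}$, by exactness at $f_0$.

Sum over all these sets. The product is at least one plus its logarithm, and $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$. With $V=\sum_{i\le T}(\xi_i+\delta\xi_i^2)$, we obtain
$$\mathbb E\chi(Z)\le\delta^{-1}\mathbb P(T>n)+\mathbb E[V;\ T\le n]. \tag{12}$$
We use $n=n_k=\lfloor\delta^{-2}h^{-d}/k\rfloor$ and $n'=\lfloor h^{-d/3}\rfloor$, and let $k\to\infty$.

*Step 2: short runs.* Let $Y$ count the pairs among $X_1,\dots,X_{n'}$ that share a cell. Then $\mathbb EY\le C(n')^2h^d\to0$. On $\{T\le n'\}$, each cell contains at most $1+Y$ of the samples read. Hence $\sum\xi_i^2\le1+Y$, and
$$\sum_{i\le T}\xi_i\le\chi(Z)\mathbf 1\{\text{copy}\}+\mathbf 1\Big\{0<\min_{i\le T}|Z-X_i|\le h\sqrt d\Big\}+Y .$$
The generator does not depend on $h$, so the middle term has expectation tending to zero. Thus
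$$\mathbb E[V;\ T\le n']\le\mathbb E[\chi(Z);\ \text{copy}]+o(1). \tag{13}$$

*Step 3: long runs.* The variables $\varphi_j(X_i)$ are centered, bounded by one, and have second moment at most $Ch^d$. Apply Bernstein's inequality and a union bound, noting that $\log n=O(k)$. With probability at least $1-n^{-2}$, for all cells $j$ and all $m\le n$,
$$\Big|\sum_{i\le m}\varphi_j(X_i)\Big|\le C\big(\sqrt{mh^dk}+k\big),\qquad\sum_{i\le m}\varphi_j(X_i)^2\le C(mh^d+k).$$
By the choice of $n$, these bounds imply $V\le C(\delta^{-1}\sqrt{T/n}+k)$ whenever $T\le n$.

Since $|V|\le2n$ on $\{T\le n\}$, the exceptional event contributes at most $2/n$. Also $k\,\mathbb P(T>n')\to0$, by Markov's inequality and $\mathbb ET^\gamma<\infty$. Therefore
$$\mathbb E[V;\ n'<T\le n]\le C\delta^{-1}\,\mathbb E\big[\sqrt{T/n};\ T\le n\big]+o(1). \tag{14}$$

*Step 4: summing over scales.* Equations (12)–(14) give
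$$\int g\chi\le C\delta^{-1}\,\mathbb E\min\big(1,\sqrt{T/n_k}\big)+o(1).$$
On $Q$, the function $f_0\chi$ is bounded and $h$-periodic, with mean $\int|\varphi|$. Approximating $g/f_0$ in $L^1(Q)$ by continuous functions shows that
$$\int g\chi\ \longrightarrow\ \int|\varphi|\cdot\int_Q\frac g{f_0}>0 .$$
Since $\delta\,n_k^\gamma$ has order $k^{-\gamma}$, all large $k$ satisfy
$$\mathbb E\Big[n_k^\gamma\min\big(1,\sqrt{T/n_k}\big)\Big]\ge ck^{-\gamma}.$$
The sequence $n_k$ eventually grows geometrically, and $0<\gamma<1/2$. The sum of the left sides over $k$ is therefore at most $C\,\mathbb ET^\gamma<\infty$. The sum of the right sides diverges, which is a contradiction. □

## 4 Examples and results

This section illustrates the theorems analytically. No numerical experiments are reported. Table 1 summarizes the conclusions.

**Table 1** Exact generation without copying

| Class of minority densities | Possible? | Positive moments of $T$ that can be finite throughout the class |
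|---|---|---|
| Unimodal | Yes, by a SMOTE filter | None of order at least $2/(d+4)$; the exact range is open |
| Log-concave | Yes, by a SMOTE filter | Exactly those of order below $2/(d+4)$ |
| Hölder ball on a cube, bounded below | Yes, by a SMOTE filter | Exactly those of order below $\beta/(2\beta+d)$ |
| Mixtures of two log-concave densities | No, by any generator | Not applicable |

**Ordinary rejection sampling does not suffice.** Take $f$ uniform on $[0,1]$, $N=2$, $K=1$ and uniform $w$. Equation (1) gives
$$p(z)=-2\big[z\log z+(1-z)\log(1-z)\big].$$
The ratio $f/p$ is unbounded. No fixed acceptance function of $z$ turns these patterns into uniform ones, even when $f$ is known. The filters above need only the opposite bound, $p\le Df$.

**Uniform disks and Gaussians.** Elreedy et al. (2024) test their formula on a uniform disk and on bivariate Gaussians. These densities are log-concave. For given $N$ and $K$, one filter is therefore exact on all of them, with $\mathbb P(T>n)\le Cn^{-1/3}(\log n)^C$. No generator that is exact on all planar log-concave densities improves the exponent $1/3$, unless it always copies.

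**Many patterns from the same real samples.** Suppose that an exact filter has stopped. The conditional law of $Z$ given $(T,X_1,\dots,X_T)$ does not depend on $f$. It can be sampled by rerunning the filter on the same data with new auxiliary randomness, keeping only the runs that stop at the same $T$.

This yields any number of new patterns, each with density $f$, without further real samples. The average loss of any fixed classifier on these patterns is unbiased for its minority class risk. The patterns are dependent through the shared data. Independent patterns are obtained by running the filter again on fresh samples.

## 5 Conclusions and future work

The distortion of the SMOTE density can be removed by selection alone for every unimodal minority class. For arbitrary mixtures of two log-concave densities, only copying is exact. For log-concave classes and Hölder balls bounded below, the critical moment of the sample size equals the minimax exponent of density estimation. In this sense, producing one new and exactly distributed pattern is as hard as learning the density. In particular, any oversampler with a fixed sample size that produces non-copies with positive probability is biased for some log-concave density.

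Several questions remain. The filter of Theorem 3 may accept small positive values of $w$, and we have not shown that its rate can be attained with $w$ in the middle third. The logarithmic factor in the optimal tail and the optimal cost for $\mathcal U$ are open. It would also be useful to find computationally efficient filters and to study their effect on trained classifiers.
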